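\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Class}{\mathcal{G}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Energy}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Simulating Message Passing in the Stone Age:\\
Polynomial Overhead on Bounded-Degree Networks\\ with Small Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stone age model, every node of a network is a finite automaton.
The known fast protocols in this model were designed one problem at a time.
We give a general simulation for connected bounded-degree networks with strongly sublinear separators, such as planar networks and packings of balls in space.
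Consider a message passing algorithm with constant-size inputs and outputs in which every node performs $W$ elementary steps, where $W$ is at most a small power of the network size $n$.
We show that finite automata can simulate it in time polynomial in $W+\log n$, although they cannot store even one of its configurations.
For deterministic anonymous algorithms that do not know $n$, the simulation is exact and its outputs are final.
For randomized algorithms that are given a bound on $n$, the automata go through increasing bounds and reproduce the output distribution for each bound in the admissible range, up to a small error.
The separator condition is necessary for black-box simulation: on every other subgraph-closed class of bounded degree, such a simulation takes time exponential in a power of $W$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
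\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Distributed algorithms are usually written for nodes that are small computers.
Even simple algorithms assume that a node can hold an identifier, a round number, or a random priority.
A living cell or a molecular device may be unable to hold any of these.
Emek, Smula, and Wattenhofer~\cite{ESW} asked whether networks of such devices can still do what networks of computers do.
They introduced the \emph{networked finite state machines (nFSM)} model, also called the stone age model, and showed that it allows one to compute a maximal independent set in time $O(\log^2 n)$ and to $3$-color a tree in time $O(\log n)$.

Both protocols were designed specifically to avoid large numbers.
We ask whether such design work is necessary:
can \emph{every} fast distributed algorithm be turned into a fast protocol for finite automata?

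\paragraph{Constant Memory and Efficiency.}
An algorithm that runs for $W$ steps may fill $nW$ bits of memory, and the automata have $O(n)$ bits in total.
Grouping them into larger machines does not by itself help, because a group of $m$ automata is then responsible for $m$ nodes.
Most of the algorithm's state must therefore be forgotten and recomputed on demand.
But the state of a node depends on its ball of radius $W$, and in a tree this ball may be the whole network already for $W=O(\log n)$.
Moreover, forgotten coin tosses cannot be recomputed at all.

\paragraph{Results.}
We show that, for black-box simulations on networks of bounded degree, the answer is determined by separators.
Call a graph class \emph{separable} if, for some $\gamma>0$, every $s$-node subgraph of each of its members has a balanced separator of size $O(s^{1-\gamma})$.
Fix a separable class of bounded degree and an algorithm whose inputs and outputs have constant size per node.
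Let $W$ bound the number of Turing machine steps of a node, communication included.
If $W$ is at most a sufficiently small power of $n$, then on connected networks of the class, finite automata can simulate the algorithm in time $\poly(W+\log n)$.
In particular, polylogarithmic time remains polylogarithmic.

The simulation comes in two forms.
The first applies to deterministic anonymous algorithms that are given a distance-$2$ coloring and no information about $n$.
It produces an asynchronous nFSM protocol that never errs and never changes an output (Section~\ref{sec:det}).

The second applies to randomized algorithms that are given an upper bound on $n$, and hence also to algorithms that need identifiers, which can be drawn at random.
Anonymous nodes cannot certify such a bound, however much memory they have~\cite{Angluin,IR}.
The protocol therefore goes through increasing bounds and announces an output for each.
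For every bound in the admissible range, the joint distribution of the announcements is close to that of the algorithm's outputs (Section~\ref{sec:rand}).
For a locally checkable problem on a synchronous network, this yields a protocol all of whose output configurations are valid, although it does not remain in them.

The separator condition cannot be weakened for simulations that treat the local computation as a black box, as ours does.
On every subgraph-closed class of bounded degree that is not separable, such a simulation needs time $2^{W^{\Omega(1)}}$ (Section~\ref{sec:lower}).
Thus the black-box overhead on a class is either polynomial or exponential in a power of $W$.

Our automata depend on the degree bound, unlike those of~\cite{ESW}, and the exponent of the overhead is large.
We do not obtain final outputs for general randomized algorithms.
The lower bound is relative to an oracle and does not exclude simulations that inspect the algorithm's code.

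\paragraph{Related Work.}
The general simulations that we know of in this area concern computability.
It is shown in~\cite{ESW} that a path of automata can act as a Turing machine with linear space.
Afek, Emek, and Kolikant~\cite{AEK} extend this to all bounded-degree networks with a designated node.
Related constructions and characterizations are due to Itkis and Levin~\cite{IL} and to Czerner et al.~\cite{CGHE}.
Treating the whole network as one sequential machine gives time at least linear in $n$.
We use the same device, a tape laid along a tree, but only on small subtrees.
Blocks of automata that act as larger machines are also central to the work of G\'acs~\cite{Gacs}, where a block simulates a single cell.

Lempi\"ainen and Suomela~\cite{LS} study distributed algorithms with constant space and non-constant time.
Balliu et al.~\cite{BCMOS} show that bounding the message size does not slow down locally checkable problems on trees; their nodes have unbounded memory.
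The role of distance-$2$ colorings in anonymous networks was identified by Emek et al.~\cite{EPSW}.

Several of our tools come from other areas.
Storing only what crosses a boundary goes back to Paterson~\cite{Paterson}, and Lipton and Tarjan~\cite{LT80} use separators to save space in pebbling.
We find boundaries with the truncated random walks of Spielman and Teng~\cite{ST}, analyzed in the manner of Arora, Barak, and Steurer~\cite{ABS}.
Kumar, Seshadhri, and Stolman~\cite{KSS} use such walks to partition minor-free graphs locally.
Our treatment of coins uses Nisan's hashing argument~\cite{Nisan} and the observation of Impagliazzo, Nisan, and Wigderson~\cite{INW} that limited communication allows randomness to be saved.
The lower bound combines the prediction argument for memory-hard functions~\cite{DNW,DKW} with the doubling argument for stacked expanders (see~\cite{RD}).

\paragraph{Applicability to Physical Networks.}
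Separable classes include planar graphs~\cite{LT79}, graphs excluding a fixed minor~\cite{AST}, and contact graphs of non-overlapping balls in any fixed dimension~\cite{MTTV}.
Among subgraph-closed classes, they are exactly those of polynomial expansion~\cite{DN}.
A sheet or a solid mass of round cells, each touching a bounded number of others, therefore satisfies our assumptions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}
\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Fix a constant $\Delta\ge2$.
A \emph{network} is a connected graph $G=(V,E)$ with $n\ge2$ nodes and maximum degree at most $\Delta$, in which every node holds an input from a fixed finite set.
We write $N[X]$ for the closed neighborhood of $X$.
Logarithms are to base $2$.

\paragraph{Separators.}
A \emph{balanced separator} of an $s$-node graph is a set of nodes whose removal leaves components with at most $2s/3$ nodes each.
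A class $\Class$ is \emph{separable} if there are $C,\gamma>0$ such that every $s$-node subgraph of a member of $\Class$ has a balanced separator with at most $Cs^{1-\gamma}$ nodes.
Until Section~\ref{sec:lower}, $\Class$ is a fixed separable class.
Constants may depend on $\Delta$, on $\Class$, and on the simulated algorithm.

\paragraph{Protocols.}
A \emph{protocol} is an nFSM protocol in the sense of~\cite{ESW}, with bounding parameter $2$.
We use the following two results from Section~3 of that paper.
A protocol designed for synchronous rounds can be run asynchronously, and a protocol that queries all letters at once can be run with one query letter per step.
Each transformation costs a constant factor in run-time.

We may thus describe a protocol as one randomized finite automaton, placed at every node and run in rounds.
Every node displays a letter from a finite alphabet.
In each round it learns, for every letter, whether zero, one, or at least two neighbors display it.
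It then updates its state and its letter.

Some states are \emph{output states}, and each of these specifies an output.
An \emph{output configuration} is one in which all nodes are in output states.
Following~\cite{ESW}, a protocol is \emph{correct} if it reaches an output configuration with probability $1$ and all output configurations that it can reach are valid.
Its run-time is the time until the first one.
A node in an output state may continue to communicate.

\paragraph{Algorithms.}
An \emph{algorithm} $\Alg$ is a Turing machine, a copy of which is placed at every node.
The network is given a \emph{coloring} with $2\Delta^2$ colors in which nodes at distance $1$ or $2$ have different colors.
A node knows its input, its degree, and its color.
It has one \emph{port} per neighbor, and the ports are ordered by the neighbors' colors.

The execution proceeds in synchronous \emph{steps}.
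Let $x_v(t)$ be the configuration of node $v$ after $t$ steps.
In step $t$, node $v$ sends on each port a letter determined by $x_v(t-1)$.
It then makes one move, which may depend on the letters received.
Eventually it halts with an output, and from then on it sends blanks.
Letters and outputs are strings of $a$ bits, for a constant $a$.
We consider two kinds of algorithms.
\begin{itemize}
\item A \emph{deterministic} algorithm has no further information and no coins.
\item A \emph{randomized} algorithm may toss a fair coin in each step. All nodes are given the same \emph{budget} $w$, a power of two, and halt within $w$ steps.
\end{itemize}

An algorithm in the usual message passing models that takes $T$ rounds and at most $W$ Turing machine moves per node can be run in $\poly(T+W)$ steps.
Suppose that it needs a bound $N\ge n$ and takes at most $(\log N)^d$ steps.
Given a large budget $w$, it can set $\log N=\lfloor w^{1/(d+1)}\rfloor$ and draw identifiers of $3\log N$ bits, which are distinct with probability at least $1-1/N$.

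%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preparatory Transformations}
\label{sec:transform}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we build an environment in which a few nodes at a time can borrow the memory of the others.
Separators are not needed for this.

\subsection{Implementing Ports}
The protocol begins by computing a coloring in repeated trials.
In a trial, every node without a final color picks one of the $2\Delta^2$ colors at random.
Every node then displays the set of colors, tentative or final, that occur at least twice in its closed neighborhood.
A tentative color of $v$ becomes final if no node of $N[v]$ displays it in this set.

At most $\Delta^2$ other nodes lie within distance $2$ of $v$, so each trial succeeds at $v$ with probability at least $1/2$.
After $j$ trials, all colors are final except with probability $n2^{-j}$.

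Once a node and its neighbors have final colors, it can address a neighbor by displaying a message together with both colors.
Using acknowledgments, every edge then provides a reliable first-in first-out channel of any fixed capacity in each direction.
The rest of the protocol communicates through these channels.

\subsection{Districts}
A \emph{district} is a rooted subtree of $G$, represented by a parent port at each of its non-root nodes.
The districts partition $V$.
Every node contributes $\Lambda$ tape cells, where $\Lambda$ is a large constant, and the cells are arranged in preorder.
A token that walks on the tree serves as the head.

A district $D$ is thus a randomized Turing machine with $\Lambda|D|$ cells, each move of which takes $O(|D|)$ rounds.
It can access the ports and the other registers of any of its nodes, given that node's position in preorder.
It does not know which non-tree edges lead back into $D$, and it will never need to.

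\begin{observation}\label{obs:split}
A tree of maximum degree at most $\Delta$ with at least $m$ nodes can be partitioned into subtrees with between $m$ and $(\Delta+1)m$ nodes each.
\end{observation}
\begin{proof}
Root the tree and repeatedly cut off a minimal rooted subtree with at least $m$ nodes.
Such a subtree has at most $\Delta(m-1)+1$ nodes.
Add the final remainder, which has fewer than $m$ nodes, to an adjacent part.
\end{proof}

A district can apply this procedure to itself in polynomial time.
It writes the new parent ports and tapes into spare registers and then switches to them.

\paragraph{Beats and Epochs.}
Districts communicate in \emph{beats}.
In a beat, a district sends a constant-size message on every open port of each of its nodes, and then waits for one message on each of these ports.
The two ends of an edge are never more than one beat apart, so channels of constant capacity suffice.

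The execution is divided into \emph{epochs} $i=0,1,2,\dots$; we write $m=2^i$.
At the start of epoch $i$, all ports are open, and every district has between $m$ and $(\Delta+1)m$ nodes and holds $i$ on its tape.
In epoch $0$ the districts are single nodes.
A district is \emph{small} if it has fewer than $2m$ nodes.
The epoch repeats the following \emph{iteration}.
\begin{enumerate}
\item Perform an \emph{attempt}, to be described later. It consists of $\poly(m)$ beats, the same number for all districts, with $\poly(m)$ moves between beats. It does not change the districts.
\item A small district becomes a \emph{host} with probability $1/2$, and every other district becomes a host. Hosts announce themselves in a beat.
\item Every non-host that sees a host picks one port leading to a host and says so in a beat. It then reroots its tree at that port and hands its nodes over to the host.
\item A host that received nodes has at least $2m$ and at most $O(m^2)$ of them. It splits into districts with between $2m$ and $2(\Delta+1)m$ nodes.
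\item Small districts announce themselves in a beat. A district that is not small and sees no small district \emph{leaves} the epoch.
\end{enumerate}
A district that leaves sends \texttt{end} on all its ports.
It starts the next epoch once every port has delivered \texttt{end}, discarding whatever precedes that message.
For a district that has not left, a port that delivers \texttt{end} is \emph{closed} for the rest of the epoch.
An attempt is \emph{full} if all districts take part in it.
In particular, the first attempt of every epoch is full.

\begin{lemma}\label{lem:epochs}
During the attempts of epoch $i$, every district has between $m$ and $2(\Delta+1)m$ nodes.
The first $j$ iterations are completed within $j\cdot\poly(m)$ rounds after the last district starts the epoch.
If $n\ge2m$, the epoch has more than $j$ iterations with probability at most $n(3/4)^j$.
If $n<2m$, it consists of an infinite sequence of iterations with full attempts.
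\end{lemma}
\begin{proof}
The size bounds follow from step~4.
The time bound follows by induction on the beats, since the work between two beats takes $\poly(m)$ rounds.

Let $n\ge2m$.
No small district is created during the epoch, so the neighbors of a small district have not left.
A small district is not the whole network and hence has a neighboring district.
With probability at least $1/4$, that neighbor is a host and the small district is not, in which case the small district disappears.
All districts leave as soon as no small one remains.
A union bound gives the claim.

If $n<2m$, there is only one district. It is small and never leaves.
\end{proof}

\subsection{Sessions}
The \emph{budget} of epoch $i$ is $w=2^{\lfloor i/c_0\rfloor}$, where $c_0$ is a large integer constant.
Thus $w^{c_0}\le m<(2w)^{c_0}$.
Attempts are empty while $w$ is below a suitable constant.
Afterwards they consist of \emph{sessions}.
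Sessions have two parameters $K,L=\poly(w)$, which will be chosen independently of $c_0$.
Let $q$ be the largest power of $1/2$ with
\[
q\le\frac{1}{4(\Delta+1)K^2m}\,.
\]

A session is an $L$-step computation of a network of Turing machines in which most nodes sleep.
At its start, every node is \emph{selected} independently with probability $q$, and the selected nodes receive a \emph{wake-up request}.
A request to a sleeping node is granted if its district has fewer than $K$ awake nodes, and is refused otherwise.

An awake node stays awake until the session ends.
It runs a fixed Turing machine that knows $w$ and the current step number.
It may toss coins, exchange letters with awake neighbors, and send wake-up requests to neighbors and learn the answers.
Every node also has a constant number of \emph{permanent bits}.
An awake node may read and write its own, and may read the values that its neighbors' bits had at the start of the session.
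A closed port refuses all requests and reveals nothing.
At the end of the session, the tapes of the awake nodes are erased and the permanent bits are kept.

A district implements a session by holding the positions and the tapes of its awake nodes.
It uses one beat to exchange permanent bits and a constant number of beats per step.
This needs $O(K(L+\log m))$ cells.
We choose $c_0$, and then $\Lambda$, so large that these cells fit on the district's tape, together with the $\poly(w)$ further bits used in Section~\ref{sec:rand}.

Suppose that every node $v$ has a \emph{footprint} $F(v)\ni v$, determined before the session, and that all requests go to the footprints of selected nodes.
Call $v$ \emph{alone} if it is selected and no district meets both $F(v)$ and the footprint of another selected node.

\begin{lemma}\label{lem:alone}
Assume that all districts take part, that every footprint has at most $K$ nodes, and that every node lies in at most $K$ footprints.
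Then every node $v$ is alone with probability at least $q/2$, and in that case no request to a node of $F(v)$ is refused.
\end{lemma}
\begin{proof}
The districts that meet $F(v)$ have at most $2(\Delta+1)Km$ nodes in total.
They therefore meet at most $2(\Delta+1)K^2m\le 1/(2q)$ footprints.
With probability at least $1/2$, none of the corresponding nodes other than $v$ is selected.
In that case all requests to these districts go to $F(v)$, which has at most $K$ nodes.
\end{proof}

A quantity is \emph{negligible} if it is at most $n^2\poly(w)2^{-w}$.
If $w\ge c\log n$ for a large enough constant $c$, each of the negligible quantities below is at most $2^{-w/2}$.
All our bounds for an attempt hold conditioned on the execution that precedes it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Partitioning the Network into Pieces}
\label{sec:pieces}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
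Districts supply working memory, but a constant fraction of the edges may run between them.
We now construct a second partition, into \emph{pieces}.
It has so few crossing edges that everything sent over them in $w$ steps can be stored.
Each crossing edge will be assigned to one of its two pieces, in such a way that every piece has at least $\beta w$ nodes per assigned edge, where $\beta=8a+4$.

\paragraph{Finding a Piece Locally.}
For a node set $S$ in a graph $H$, let $\partial_H(S)$ be the number of edges that leave $S$.
The next lemma finds small sets with small boundary.
It also bounds the number of searches that can visit any one node, which is needed in order to apply Lemma~\ref{lem:alone}.

\begin{lemma}\label{lem:local}
For all large enough $w$, there are a number $K_0=\poly(w)$ and a deterministic $\poly(w)$-time procedure with the following properties.
Started at a node $v$ of a subgraph $H$ of a member of $\Class$, the procedure explores a connected set $F(v)\ni v$ and may return a set $S$.
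\begin{enumerate}
\item Every set $F(v)$ has at most $K_0$ nodes, and every node lies in at most $K_0$ of these sets.
\item A returned set $S$ is nonempty and connected, and satisfies $N_H[S]\subseteq F(v)$ and $\partial_H(S)\le|S|/(\beta w)$.
\item A set is returned for at least half of the nodes $v$ of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first recall that for every $k\ge1$, deleting at most $C_1k^{-\gamma}|V(H)|$ edges breaks $H$ into components with at most $k$ nodes, where $C_1$ is a constant.
To see this, repeatedly remove a balanced separator from a component with $s>k$ nodes, charging $Cs^{-\gamma}$ to each of its nodes.
The sizes of the components containing a given node decrease geometrically, so its total charge is $O(k^{-\gamma})$.
Now delete all edges at the removed nodes.

Set
\[
\tau=w^3,\qquad k=\lceil(4C_1\tau)^{1/\gamma}\rceil,\qquad \eta=\frac1{12k\tau^2}\,.
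\]
Let $P$ be the transition matrix of the walk on $H$ that takes each incident edge with probability $1/(2\Delta)$ and otherwise stays in place.
It is symmetric, and its eigenvalues lie in $[0,1]$.
Let $p_t=P^t\mathbf 1_v$.

The procedure computes $\tilde p_0=\mathbf 1_v$ and obtains $\tilde p_{t+1}$ from $P\tilde p_t$ by setting all entries below $\eta$ to zero.
By induction,
\begin{equation}\label{eq:trunc}
0\le p_t-\tilde p_t\le t\eta\quad\text{at every node.}
\end{equation}
The set $F(v)$ is the closed neighborhood of the union of the supports of $\tilde p_0,\dots,\tilde p_\tau$.
The procedure examines the components of all sets $\{x:\tilde p_t(x)>z\}$ with $t<\tau$ and $z\ge0$.
It returns one that satisfies the boundary bound, if there is one.
With exact arithmetic this takes time $\poly(w)$, and property~2 is immediate.

A node $x$ lies in the support of $\tilde p_t$ only if $P^t(x,v)\ge\eta$.
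Every row and every column of $P^t$ has at most $1/\eta$ such entries.
Property~1 follows with $K_0=(\Delta+1)(\tau+1)/\eta$.

For property~3, delete edges as in the first paragraph.
A walk started at a uniformly random node remains uniformly distributed, so it uses a deleted edge within $\tau$ steps with probability at most $\tau C_1k^{-\gamma}\le1/4$.
For at least half of the starting nodes $v$, this probability is at most $1/2$.
Fix such a $v$.
For all $t\le\tau$, at least half of the mass of $p_t$ lies on at most $k$ nodes, so $\|p_t\|^2\ge1/(4k)$ in the Euclidean norm.
Since $\|p_0\|=1$, some $t<\tau$ satisfies
\[
\|p_{t+1}\|^2\ge(4k)^{-1/\tau}\|p_t\|^2\ge\Bigl(1-\frac{\ln(4k)}{\tau}\Bigr)\|p_t\|^2 .
\]
Write $\Energy(f)=\sum_{xy\in E(H)}(f(x)-f(y))^2=2\Delta\langle f,(I-P)f\rangle$.
As $I-P\preceq I-P^2$,
\[
\Energy(p_t)\le2\Delta\bigl(\|p_t\|^2-\|p_{t+1}\|^2\bigr)\le\frac{2\Delta\ln(4k)}{\tau}\|p_t\|^2 .
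\]

Let $\theta=1/(16k)$, $f=\max(p_t-\theta,0)$, and $g=\max(\tilde p_t-\theta,0)$.
Then $\Energy(f)\le\Energy(p_t)$ and
\[
\|f\|^2\ge\|p_t\|^2-2\theta\ge\|p_t\|^2/2\ge1/(8k).
\]
The support of $f$ has at most $16k$ nodes and contains that of $g$.
By~\eqref{eq:trunc}, $\|f-g\|\le4\sqrt k\,\tau\eta\le\|f\|/\tau$.
The function $\sqrt{\Energy(\cdot)}$ is a seminorm bounded by $\sqrt{2\Delta}\,\|\cdot\|$.
Hence $g\ne0$ and $\Energy(g)=O(w^{-3}\log w)\|g\|^2$.

Finally, let $S_z=\{x:g(x)^2>z\}$.
By the Cauchy--Schwarz inequality, for large $w$,
\[
\int_0^\infty\partial_H(S_z)\,dz=\sum_{xy\in E(H)}|g(x)^2-g(y)^2|
\le\sqrt{2\Delta\,\Energy(g)}\,\|g\|\le\frac{\|g\|^2}{\beta w}
=\int_0^\infty\frac{|S_z|}{\beta w}\,dz .
\]
Some nonempty $S_z$ thus satisfies the boundary bound.
So does one of its components, and the procedure examines that component.
\end{proof}

\paragraph{The Carving Sessions.}
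Set $K=2\Delta K_0^2$.
An attempt begins by declaring all participating nodes \emph{unclaimed} and running $4w/q$ \emph{carving sessions}.
Let $H$ be the graph induced by the unclaimed nodes at the start of such a session.

A selected unclaimed node $v$ runs the procedure of Lemma~\ref{lem:local} in $H$, waking the nodes that it explores.
Every node that wakes up draws a random $w$-bit \emph{name}.
It joins a single exploration and remembers the name of that exploration's initiator and the port through which it joined.
The explored nodes form a tree.
Through this tree, $v$ issues its requests and uses the names to learn the explored graph.
The exploration gives up if a request is refused or reaches a node of another exploration.

If the exploration finishes and returns $S$, it writes the following into the permanent bits of the nodes of $S$:
that they are claimed;
the parent ports of a spanning tree of $S$;
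and a flag on every port leading from $S$ to $V(H)\setminus S$.
The flagged ports are called \emph{recorded}.
All of this takes $\poly(w)$ steps when the names are distinct.
In any case the session is cut off after $L$ steps.

Coinciding names can leave arbitrary values in these bits, so we use definitions that always make sense.
A \emph{piece} consists of a claimed node without a parent, together with all nodes that reach it by following the parent ports written in this attempt.
Pieces are disjoint rooted trees.
A piece $S$ is \emph{usable} if $|S|\le K_0$ and $S$ has at most $|S|/(\beta w)$ recorded ports.
The carving \emph{succeeds} if the pieces are usable and partition $V$, every edge between two pieces is recorded at exactly one end, and no other edge is recorded.

\begin{lemma}\label{lem:carve}
In a full attempt on a network in $\Class$, the carving fails with negligible probability.
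\end{lemma}
\begin{proof}
Draw the names of all nodes for all sessions in advance.
Except with negligible probability, they are distinct within every session.
Condition on such a choice of names.

The explorations that finish in one session occupy disjoint sets $F(v)$.
By property~2, the sets that they return are usable pieces, and they are disjoint and non-adjacent.
An edge between two pieces is therefore recorded exactly by the piece that was formed first.
It remains to show that all nodes are claimed.

Apply Lemma~\ref{lem:alone} with the footprints $F(v)$, taking $F(v)=\{v\}$ for claimed nodes.
A node as in property~3 that is alone claims at least one node.
Each session thus multiplies the expected number of unclaimed nodes by at most $1-q/4$.
After $4w/q$ sessions this expectation is at most $ne^{-w}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
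\section{Deterministic Algorithms}
\label{sec:det}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\Alg$ be a deterministic algorithm.
Once the coloring is fixed, it has a single execution.
An attempt tries to compute the first $w$ steps of this execution.

\paragraph{Outline of the Main Ideas.}
The configurations $x_v(t)$ are never kept from one session to the next.
We keep only the letters that cross between pieces.
Given the letters that entered it so far, a piece can borrow memory, replay its own history from the beginning, and obtain the next letters that it sends.
A replay reads stored letters and never triggers another replay.
This is why the cost is polynomial in $w$ even when balls grow exponentially.

Early attempts have short names and are likely to fail somewhere in a large network.
We therefore pass every replayed letter over the actual edge of $G$, even inside a piece.
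A faulty carving can then stop a replay, but cannot make it produce a wrong value.

\paragraph{Archives.}
After the carving, every node sets one further permanent bit to zero.
In a usable piece these bits, read in preorder, form its \emph{archive}.
The archive has a slot of $\beta w$ bits for each recorded port of the piece.
The slot holds a \emph{record} with one entry for each step $t\le w$ and each direction of the edge.
An entry has $a+1$ bits and is either a letter or ``unknown'', the latter encoded by zeros.

\paragraph{The Replay Sessions.}
The attempt continues with $w+1$ \emph{batches} of $2w/q$ \emph{replay sessions} each.
A replay session has four phases, each lasting a fixed number of steps.
\begin{enumerate}
\item Every selected root of a piece sends a wake-up request down its tree. Each node reached sends a request of a second kind to all its neighbors. Requests of the second kind are forwarded along the tree edges of the pieces, in both directions. The phase is long enough for $2K_0+1$ hops.
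\item Every awake root checks, by a traversal of its tree that stops after $K_0+1$ nodes, whether its piece is usable and entirely awake. If so, the piece reads its archive and hands each record to the node whose port it describes. That node passes a copy across the edge if the other end is awake.
\item Every awake node $v$ forms $x_v(0)$. Then the following is done for $t=1,\dots,w$. If $v$ has computed $x_v(t-1)$, it sends its letters of step $t$ to its awake neighbors. If it also has the incoming letter of step $t$ for every port, either from the neighbor or from a record, it computes $x_v(t)$.
\item Every record that was read is completed with the letters sent by the endpoints of its edge in phase~3, as far as its holder saw them, and is written back. A node that computed a halting configuration adopts its output permanently.
\end{enumerate}
Each phase takes $\poly(w)$ steps.
Together with the carving sessions, this determines $L$.

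\begin{lemma}\label{lem:safe}
On every network and in every attempt, all computed configurations and all known entries of records agree with the execution of $\Alg$.
\end{lemma}
\begin{proof}
The parent ports and flags do not change during the replay sessions, and only a usable piece writes to its archive.
Hence a slot always describes the same port and returns what was last written to it.
Initially all entries are unknown.
The configuration $x_v(0)$ is formed from the data of $v$ itself.
Every later value is either a copy of an earlier one or is obtained from earlier ones by the rule of $\Alg$.
The claim follows by induction on the order in which the values are produced.
\end{proof}

\begin{lemma}\label{lem:progress}
In a full attempt on a network in $\Class$, every node $v$ computes $x_v(w)$, except with negligible probability.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:carve}, we may assume that the carving succeeds.
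Let the footprint of a root be the union of its piece and all adjacent pieces.
For any other node $v$, let it be $\{v\}$.
A piece is adjacent to at most $\Delta K_0$ pieces, so Lemma~\ref{lem:alone} applies.
Except with probability $(w+1)ne^{-w}$, every root is alone at least once in every batch.
Assume that this happens.

We claim that after batch $t\le w$, the entries for steps $1,\dots,t$ are known in all records.
Suppose that this holds for $t-1$, and consider a session of batch $t$ in which the root of a piece $S$ is alone.
Then $S$ and all adjacent pieces are awake, so $S$ has the first $t-1$ incoming letters on all its boundary edges.
By induction on the steps, all nodes $v\in S$ compute $x_v(t-1)$ and send their letters of step $t$.
Those that leave $S$ are entered in the records, whichever end holds them.
This proves the claim.

In batch $w+1$, the same argument shows that every node computes $x_v(w)$.
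\end{proof}

\paragraph{Accounting.}
Suppose that $G\in\Class$ and that $\Alg$ halts on $G$ within $W\le n^{1/(2c_0)}$ steps, for every coloring.
Networks with fewer than $n_0$ nodes, for any constant $n_0$, are handled by running the first $n_0$ steps of $\Alg$ in the finite control before epoch $0$.
We may therefore assume that $n$ is large.

Let $c_1$ be a large constant, and let $w$ be the least power of two with $w\ge\max(W,c_1\log n)$.
Then $w^{c_0}\le n$, so the epoch with $m=w^{c_0}$ is reached with probability $1$.
By Lemma~\ref{lem:epochs}, its first attempt is completed within $\poly(w)$ rounds in expectation.
The same bound holds except with negligible probability, since otherwise the coloring needs more than $w$ trials or some earlier epoch has more than $3w$ iterations.
By Lemma~\ref{lem:progress}, all nodes have outputs after this attempt, except with probability $n^{-c_1/2}$.

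If the attempt fails, the protocol reaches the last epoch, the one with $m\le n<2m$, in expected time $\poly(n)$.
There it makes full attempts forever, each with budget at least $w$ and each succeeding with probability at least $1/2$.
So all nodes obtain outputs with probability $1$.
The expected additional time after a failure is a polynomial in $n$ whose degree does not depend on $c_1$.
For large $c_1$, its contribution to the expectation is $O(1)$.
Together with Lemma~\ref{lem:safe}, this gives our first main result.

\begin{theorem}\label{thm:det}
For every $\Delta$, every separable class $\Class$, and every deterministic algorithm $\Alg$, there are a constant $c$ and an nFSM protocol with the following properties.
\begin{enumerate}
\item On every network, a node that enters an output state keeps its output forever, and this is its output under $\Alg$ with the coloring computed by the protocol.
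\item If $G\in\Class$ and $\Alg$ halts on $G$ within $W\le n^{1/c}$ steps for every coloring, then the run-time is $O((W+\log n)^c)$, in expectation and with probability at least $1-1/n$.
\end{enumerate}
In particular, a problem that a deterministic algorithm solves on the networks of $\Class$ in polylogarithmically many steps has a correct nFSM protocol on these networks with polylogarithmic run-time.
\end{theorem}

For the last statement, the finitely many sizes with $W>n^{1/c}$ are covered by lengthening the initial direct run.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Randomized Algorithms}
\label{sec:rand}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Now let $\Alg$ be randomized.
An attempt simulates it with the budget $w$ of the current epoch.
All replays of a piece must use the same coins, but there is no room to store $w$ coins per node.
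We generate them from a seed.
The coins of a piece affect the outcome only through its outputs and the letters on its boundary, and a seed about twice as long as these data will suffice.

\paragraph{Seeds.}
After the carving, every node draws $2a+1$ permanent random bits.
The first $2a$ are its own.
The last bits of the nodes of a usable piece are divided into slots of $\beta w$ bits, in the same way as the archive.
Each slot is cut into two blocks of $(4a+2)w$ bits, one for each end of its edge.

Suppose that the carving succeeds.
The \emph{seed} $y_S$ of a piece $S$ consists of the own bits of its nodes and of its block for each of its $\partial_G(S)$ boundary edges.
Seeds of different pieces are independent.
Since $|S|\le K_0<m\le n$ and $G$ is connected, $\partial_G(S)\ge1$, and so
\begin{equation}\label{eq:seed}
|y_S|=2a|S|+(4a+2)w\,\partial_G(S)\ge2\ell_S+2w,
\qquad\text{where }\ \ell_S=a|S|+2aw\,\partial_G(S).
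\end{equation}

Let $M=\poly(w)$ be an upper bound on $K_0w$ and on all seed lengths.
Every district draws a uniformly random affine map $\mathbb F_2^M\to\mathbb F_2^M$, keeps it for the duration of the attempt, and lets its awake nodes read it.
This takes $M^2+M$ bits.
Let $h_S$ be the map of the district that contains the root of $S$.
The coins of $S$ are the first $|S|w$ bits of $h_S(y_S)$, where $y_S$ is padded with zeros.

\paragraph{The Protocol.}
In phase~2 of a replay session, the blocks are read and passed along with the records.
A piece that obtains its whole seed computes its coins and distributes them.
A node without coins computes nothing in phase~3.
When the carving succeeds, Lemmas~\ref{lem:safe} and~\ref{lem:progress} hold, with the same proofs, for the execution of $\Alg$ with these coins.

Outputs are now kept only until the end of the attempt.
At the end of the first attempt with budget $w$, every node \emph{announces} its output, or a default value if it has none.

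\begin{lemma}\label{lem:coins}
Fix the coloring, the districts, and a successful carving.
The total variation distance between the outputs of $\Alg$ with the generated coins and its outputs with independent fair coins is at most $n2^{-w}$.
\end{lemma}
\begin{proof}
A \emph{behavior} $\sigma$ of a piece $S$ specifies the outputs of its nodes and all letters on its boundary edges, in both directions.
There are at most $2^{\ell_S}$ behaviors.
Let $R_\sigma$ be the set of coin strings with which $S$, when fed the incoming letters of $\sigma$, produces the outgoing letters and the outputs of $\sigma$.
Let $\mu(\sigma)$ be the density of $R_\sigma$.
For an affine map $h$, let $\mu_h(\sigma)$ be the fraction of the seeds of $S$ from which $h$ generates a string in $R_\sigma$.
Define
\[
\delta_S(h)=\sum_\sigma|\mu_h(\sigma)-\mu(\sigma)| .
\]
The values of a random affine map are uniform and pairwise independent.
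Hence $\mu_h(\sigma)$ has mean $\mu(\sigma)$ and variance at most $2^{-|y_S|}$.
By~\eqref{eq:seed},
\[
\mathbb E\,\delta_S(h_S)\le2^{\ell_S}\,2^{-|y_S|/2}\le2^{-w}.
\]

Now fix the maps of all districts.
The coins of different pieces are then independent.
Replace them by fair coins, one piece at a time.
When replacing the coins of $S$, condition on the coins of all other pieces.
By induction on the steps, the execution exhibits the behavior $\sigma$ if and only if two conditions hold:
the coins of $S$ lie in $R_\sigma$,
and the rest of the network, when fed the outgoing letters of $\sigma$, produces its incoming letters.
The second condition does not involve the coins of $S$.
Moreover, $\sigma$ determines the outputs of all nodes of $G$.
The replacement therefore changes the output distribution by at most $\delta_S(h_S)$.
Sum over the pieces and average over the maps.
\end{proof}

The time needed to reach a given budget was bounded in Section~\ref{sec:det}.
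Combining that bound with Lemmas~\ref{lem:carve}, \ref{lem:progress}, and~\ref{lem:coins} gives our second main result.

\begin{theorem}\label{thm:rand}
For every $\Delta$, every separable class $\Class$, and every randomized algorithm $\Alg$, there are a constant $c$ and an nFSM protocol such that the following holds for every network $G\in\Class$ and every power of two $w$ with $c\log n\le w\le n^{1/c}$.
\begin{enumerate}
\item With probability at least $1-2^{-w/2}$, all nodes make their announcements for budget $w$ by time $w^c$.
\item Conditioned on the coloring, the joint distribution of these announcements is within total variation distance $2^{-w/2}$ of the outputs of $\Alg$ with budget $w$.
\end{enumerate}
\end{theorem}

\paragraph{Locally Checkable Problems.}
Call a problem \emph{locally checkable} if a solution is valid exactly when every node satisfies a fixed condition on its own input and output and on the multiset of its neighbors' input--output pairs.
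For these problems the nodes can test the announcements themselves.

\begin{corollary}
Suppose that a locally checkable problem is solved on the networks of $\Class$ by a randomized algorithm that, given any $N\ge n$, takes $\poly(\log N)$ steps and errs with probability $O(1/N)$.
Then there is an nFSM protocol all of whose output configurations are valid and that, on a fully synchronous network in $\Class$, reaches one within $\poly(\log n)$ rounds with probability $1-O(1/n)$.
The protocol may later leave that configuration.
\end{corollary}
\begin{proof}
Derive $N$ from the budget as in Section~\ref{sec:model}, and apply Theorem~\ref{thm:rand}.
For the budgets of the form $w=2^{2^j}$, follow the announcement by a beat in which neighbors exchange their inputs and announcements.
Then let every district \emph{rest} by counting to $w^{3c}$.
Enlarging $c$ if necessary, a rest lasts between $w^{3c}$ and $w^{4c}$ rounds.
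A node is in an output state only during a rest, and only if it satisfies its condition.

Consecutive rests are separated by beats on every edge.
In an output configuration, all nodes are therefore in the same rest, and the configuration is valid.

Let $w$ be the first budget of this form with $N\ge n$ and $w\ge c\log n$.
It is polylogarithmic in $n$.
The earlier rests cause a total delay of at most $2w^{2c}$ rounds.
For large $n$, with probability $1-O(1/n)$, the announcements for $w$ are valid and all nodes begin to rest by round $4w^{2c}<w^{3c}$.
At that time no node has finished this rest.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Networks without Small Separators}
\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Our protocols use $\Alg$ only by running it on the tapes of districts.
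We now show that no simulation of this kind extends beyond separable classes.

\paragraph{Black-Box Simulation.}
An \emph{oracle} is a length-preserving map on binary strings.
An \emph{oracle algorithm} can replace the contents of a designated tape by their image under the oracle.
An \emph{oracle protocol} can do the same in one round to a string written in preorder along a rooted subtree, at the request of the root.
Different roots may make such requests simultaneously.
Theorems~\ref{thm:det} and~\ref{thm:rand} hold for oracle algorithms and oracle protocols, with the same proofs and with protocols that do not depend on the oracle.

The lower bound uses only the following consequence of this interface.
A single machine can run an oracle protocol by asking at most $n$ queries per round, one at a time, while keeping $O(n)$ bits and the round number between queries.
We allow this machine to know the network and to have unlimited computing power.

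\begin{theorem}\label{thm:lower}
For every $\Delta$ there are a deterministic oracle algorithm $\Alg$ and a constant $d$ such that the following holds for every oracle protocol and all large enough $n$.
Let $G$ be a connected $n$-node graph of maximum degree at most $\Delta$ whose balanced separators all have at least $\alpha n$ nodes, and let $w$ be an integer with $(\log^2n)/\alpha\le w\le n$.
Then there is an input on which $\Alg$ halts within $w^d$ steps, with outputs that do not depend on the coloring.
On this input, for a uniformly random oracle, the protocol displays these outputs in any given round $r\le2^{w/10}$ with probability less than $1/2$.
\end{theorem}

\paragraph{The Algorithm.}
By Observation~\ref{obs:split}, a spanning tree of $G$ can be partitioned into subtrees with between $w$ and $(\Delta+1)w$ nodes.
The input describes these subtrees with the help of a fixed distance-$2$ coloring.
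It also spells out, along each subtree, the number $w$ and a distinct serial number.
This takes a constant number of bits per node.
In $\poly(w)$ steps, every node learns $w$ and a unique name, namely its serial number together with its position.

For $t=0,\dots,w^2$, node $v$ then computes a \emph{label} $\lambda(v,t)$.
It consists of the first $w$ bits of the oracle's answer to the \emph{defining query} of $(v,t)$.
This query is a string of length at least $w$ that encodes the name of $v$, the number $t$, and, if $t\ge1$, the labels $\lambda(u,t-1)$ for $u\in N[v]$ in order of names.
Different pairs have different defining queries.
The output of $v$ is the first bit of $\lambda(v,w^2)$.
The algorithm takes $\poly(w)$ steps.

\paragraph{Inherited Labels.}
Fix the coins of the protocol, and consider the machine that runs it for $r$ rounds.
It asks fewer than $2^{w/8}-1$ queries.
Including the round number, it keeps $B=O(n)$ bits between queries, where we may assume $B\ge n$.
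Fix also the answers to all queries shorter than $w$, and all but the first $w$ bits of the other answers.
Let $s=\lceil4B/w\rceil$.
Since $\alpha w\ge\log^2n$ and $\alpha n\ge\log^2n$, we have $s\le\alpha n/2$ for large $n$.

An interval $I$ of the query sequence \emph{inherits} the pair $(u,t)$ if it contains the defining query of some $(v,t+1)$ with $u\in N[v]$, and that query is not preceded within $I$ by the defining query of $(u,t)$.

\begin{lemma}\label{lem:inherit}
With probability at least $1-2^{-n}$, every interval inherits fewer than $s$ pairs.
\end{lemma}
\begin{proof}
Suppose that $I$ inherits $s$ pairs.
Form a \emph{hint} consisting of the machine's memory at the start of $I$ and of the following data for each of the $s$ pairs:
the position of a query witnessing that the pair is inherited;
the position of its label among the at most $\Delta+1$ labels in that query;
and the position of its first defining query in $I$, if there is one.
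The hint has at most
\[
B+s\bigl(w/4+O(1)\bigr)\le3sw/4
\]
bits.

Given the hint, a predictor runs the machine from the start of $I$ until it has read the $s$ labels from the witnessing queries.
If it reaches the first defining query of one of the $s$ pairs, it already knows the label.
It answers that query, and any repetition of it, by itself.
It forwards all other queries to the oracle.

The predictor then computes all labels in order of increasing $t$, consulting the oracle for every pair except the $s$ known ones.
It thereby finds the defining queries of those $s$ pairs.
It has now named the oracle's values at $s$ distinct points that it never queried.
For a fixed hint, this happens with probability at most $2^{-sw}$.
A union bound over the hints gives probability at most $2^{-sw/4}\le2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume the event of Lemma~\ref{lem:inherit}.
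Let $X_t(I)$ be the set of nodes $v$ such that $I$ contains the defining query of $(v,t)$.
Every $u\in N[X_t(I)]$ either belongs to $X_{t-1}(I)$ or gives an inherited pair $(u,t-1)$.
Thus $|X_{t-1}(I)|\ge|N[X_t(I)]|-s$.

If $n/3\le|X|\le2n/3$, then $N[X]\setminus X$ is a balanced separator and has at least $\alpha n$ nodes.
Applying this to $X_t(I)$, or to a subset of it, we find that $|X_t(I)|\ge n/3$ implies
\[
|X_{t-1}(I)|\ge\min\bigl\{|X_t(I)|,\lfloor2n/3\rfloor\bigr\}+\alpha n/2 .
\]
Since $w\ge1/\alpha+2$, iterating this inequality $w$ times gives, for $t\ge w$,
\[
|X_{t-w}(I)|\ge\lfloor2n/3\rfloor+\alpha n/2\ge2\lceil n/3\rceil .
\]
So $I$ splits into two intervals $I'$ and $I''$ with $|X_{t-w}(I')|\ge n/3$ and $|X_{t-w}(I'')|\ge n/3$.

Let $I_0$ be the whole query sequence.
If $|X_{w^2}(I_0)|\ge n/3$, then $w$ levels of splitting produce $2^w$ disjoint nonempty intervals.
This is more than the number of queries.
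Hence the machine asks the defining query of $(v,w^2)$ for fewer than $n/3$ nodes $v$.

Finally, drop the assumption made at the beginning of the proof, and condition on all oracle values other than the $n$ labels $\lambda(v,w^2)$.
This fixes their defining queries, while the labels remain independent and uniform.
The probability that the machine queries fewer than $n/3$ of them and still outputs all their first bits is at most $2^{-2n/3}$.
The total success probability is therefore at most $2^{-n}+2^{-2n/3}<1/2$.
\end{proof}

On expanders, $\alpha$ is a constant.
There $\Alg$ takes polylogarithmically many steps, while every black-box simulation takes time superpolynomial in $n$.

\paragraph{The Dichotomy.}
Say that a class \emph{admits black-box simulation} if for every deterministic oracle algorithm there are an oracle protocol and a constant $c$ with the following property.
For every oracle and every large enough network of the class on which the algorithm halts within $W$ steps for all colorings, where $\log n\le W\le n^{1/c}$, the protocol displays the algorithm's outputs for some coloring in round $W^c$ with probability at least $2/3$.

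\begin{theorem}
A subgraph-closed class of graphs of bounded degree admits black-box simulation if and only if it is separable.
If it is not separable, then for every $\varepsilon>0$ it has arbitrarily large instances with $W\le n^{\varepsilon}$ on which black-box simulation takes $2^{W^{\Omega(1)}}$ rounds.
\end{theorem}
\begin{proof}
A separable class admits black-box simulation by Theorem~\ref{thm:det}.

Suppose that the class is not separable, and let $0<\delta<1/2$.
The class contains arbitrarily large graphs whose balanced separators all have at least $n^{1-\delta}$ nodes.
The largest component of such a graph has more than $2n/3$ nodes, and any balanced separator of that component is one of the whole graph.
We may therefore take the graphs to be connected.

Apply Theorem~\ref{thm:lower} with $\alpha=n^{-\delta}$ and $w=\lceil n^{2\delta}\rceil$.
If $\delta$ is small enough, then $W=w^d\le n^{\varepsilon}$.
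For every oracle protocol, all large enough such instances, and every round $r\le2^{W^{1/d}/10}$, some oracle makes the success probability in round $r$ less than $1/2$.
Taking $\varepsilon=1/c$ rules out every constant $c$.
\end{proof}

\end{document}
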